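\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{mainagain}{Theorem~\ref{thm:main}}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\hdist}{d_H}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\bfs}{\mathbf{s}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\CatC}{\textsc{Categorical Clustering}}
\newcommand{\CapC}{\textsc{Capacitated Clustering}}

\title{A Simple Single-Exponential Algorithm for\\
Categorical Clustering with Size Constraints}
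\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An instance of \CapC{} consists of $n$ vectors of length $m$ over a finite
alphabet $\Sigma$ and integers $k$, $B$, $p$ and $q$. It asks for $k$
clusters, each with between $p$ and $q$ vectors, such that the Hamming
distances from the vectors to the medians of their clusters sum to at most
$B$. Fomin, Golovach and Purohit [WADS 2021] solved this problem in
$2^{\Oh(B\log B)}|\Sigma|^B\cdot(mn)^{\Oh(1)}$ time, using Marx's
enumeration of subhypergraphs and several nested dynamic programs.

We give a short proof of their theorem. An elementary counting argument takes
the place of the subhypergraph enumeration, and one recurrence takes the place
of the dynamic programs. The only result used without proof is the standard
construction of perfect hash families. The simpler algorithm is also faster:
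it runs in deterministic $2^{\Oh(B)}|\Sigma|^B\cdot(mn)^{\Oh(1)}$ time, which
answers a question of Fomin, Golovach and Purohit.
\end{abstract}

\section{Introduction}\label{sec:intro}
A record with $m$ categorical attributes can be viewed as a vector in
$\Sigma^m$ for a finite alphabet $\Sigma$. Two records are then compared by
their \emph{Hamming distance} $\hdist$, the number of attributes on which they
disagree. The $k$-median problem for this distance is known as \CatC. Often
the clusters must also be neither too small, for instance to keep their
members anonymous, nor too large, for instance to spread a workload. This
leads to the following problem.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\CapC\\[4pt]
\begin{tabular}{@{}p{0.09\linewidth}p{0.86\linewidth}@{}}
\emph{Input:} & A matrix $\bfA$ with columns $\bfa_1,\ldots,\bfa_n\in\Sigma^m$,
and integers $k\geq1$, $B\geq0$ and $q\geq p\geq1$.\\
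\emph{Task:} & Determine if $\{1,\ldots,n\}$ can be partitioned into clusters
$I_1,\ldots,I_k$ with $p\leq|I_i|\leq q$ for all $i$, so that some medians
$\bfc_1,\ldots,\bfc_k\in\Sigma^m$ satisfy
$\sum_{i=1}^k\sum_{j\in I_i}\hdist(\bfc_i,\bfa_j)\leq B$.
\end{tabular}
\end{minipage}}
\end{center}

The main theorem of Fomin, Golovach and Purohit~\cite[Theorem~1]{FGPu} states
that \CapC{} is solvable in $2^{\Oh(B\log B)}|\Sigma|^B\cdot(mn)^{\Oh(1)}$
time. They asked whether the dependence on $B$ can be improved, even in the
case $p=q$ \cite[Section~5]{FGPu}.

\paragraph*{Our results.}
We give a simpler proof of their theorem. At no extra effort, it yields the
following stronger statement.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm for \CapC{} with running time
$2^{\Oh(B)}|\Sigma|^B\cdot(mn)^{\Oh(1)}$.
\end{theorem}

The same bound follows for \CatC{} and for the balanced variants studied
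in~\cite{FGPu}.

\paragraph*{High-level overview of the proof of Theorem~\ref{thm:main}.}
We keep three ideas from~\cite{FGPu}: list the potential medians in advance,
cancel cycles to obtain a forest, and find this forest by the color coding of
Alon, Yuster and Zwick~\cite{AYZ}. The two hard parts of the proof
in~\cite{FGPu} are the search for the forest and the listing of the medians.
We replace both.

In~\cite{FGPu}, the forest has two kinds of vertices, namely groups of equal
columns and clusters that mix several groups. The algorithm guesses the number
of vertices of each kind and the shape of the forest. It then fills a
different table for each kind of vertex, each by an inner dynamic program, and
joins the components by a further dynamic program. We do not keep track of
clusters at all. We regard a solution as a flow that moves the columns to
their medians. Whether the moved columns can be grouped into $k$ clusters
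depends only on how many of them lie at each point (Lemma~\ref{lem:flow}).
Columns and medians thus become vertices of the same kind, and edges of zero
flow turn the forest into a single tree. Deleting an edge of this tree leaves
two subproblems of the same form. This gives the recurrence~\eqref{eq:rec},
which does not need to know the shape of the tree.

To list the medians, the proof in~\cite{FGPu} sparsifies a pattern hypergraph
to $\Oh(\log B)$ hyperedges, tries all sparse patterns, and finds the
occurrences of each by a theorem of Marx~\cite{Marx}. We need none of these
steps. We describe a median by the set $D$ of rows where it differs from the
\emph{nearest} column of its cluster. If the cluster has $r$ columns, then
$r|D|\leq B$, and in each row of $D$ at least half of the cluster disagrees
with that column. The sets with these properties are closed under taking
subsets and can be recognized by brute force. A direct argument shows that
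there are few of them (Lemma~\ref{lem:count}), so they can be generated one
element at a time.

\paragraph*{Related work.}
Binary \CatC{} is NP-complete already for $k=2$, as shown by
Feige~\cite{Feige}. Fomin, Golovach and Panolan~\cite{FGPa} solved it in
$2^{\Oh(B\log B)}\cdot(mn)^{\Oh(1)}$ time. Fomin, Golovach and
Simonov~\cite{FGS} proved that over an unbounded alphabet the problem is
W[1]-hard parameterized by $B+m$, so a polynomial dependence on $|\Sigma|$ is
not expected. Lossy kernels for clusters of equal size were studied by
Bandyapadhyay et al.~\cite{BFGPS}. We are not aware of another proof of the
theorem of~\cite{FGPu}, or of an earlier bound that is single-exponential
in~$B$ for a fixed alphabet.

Several further ingredients of our proof have earlier sources. The observation
that each row of $D$ is covered by half of the cluster goes back to
Marx~\cite{Marx} and is used in~\cite{FGPa,FGS,FGPu}. Searching for a median
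near its closest column is a step of the subexponential algorithm
in~\cite{FGPa}. Lemma~\ref{lem:count} is a bound of the type that Friedgut and
Kahn~\cite{FK} and Marx~\cite{Marx} derive from Shearer's lemma~\cite{CGFS}.
Our proof of it is a pointwise variant of the chain-rule proof of Shearer's
lemma (see~\cite{Rad}) that treats all patterns at once. Generating objects
one element at a time, with such a bound controlling the intermediate lists,
is the method of Grohe and Marx~\cite{GM}. Cycle cancelling is classical for
transportation problems. Our Lemma~\ref{lem:forest} corresponds
to~\cite[Lemma~3]{FGPu}, whose authors remark that it has a proof by flows.
Our flows resemble the edit graphs of Ganian, Hoang and Wietheger~\cite{GHW}
for fair clustering. Finally, the recurrence~\eqref{eq:rec} is in the style of
the subset recurrences for trees in~\cite{AYZ,DW}.

\paragraph*{Organization of the paper.}
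Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:fpt} proves
Theorem~\ref{thm:main}. Section~\ref{sec:variants} treats the variants of the
problem, and Section~\ref{sec:concl} contains closing remarks.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}
\paragraph{Vectors and functions.}
We write $[n]=\{1,\ldots,n\}$. For $x,y\in\Sigma^m$, let $x[v]$ be the $v$-th
entry of $x$, and let $\Delta(x,y)=\{v\in[m]\mid x[v]\neq y[v]\}$. Thus
$\hdist(x,y)=|\Delta(x,y)|$. The function $\one_x$ has value $1$ at $x$ and
value $0$ elsewhere.

\paragraph{Color coding.}
The following result of Naor, Schulman and Srinivasan is our only black box;
see also~\cite[Chapter~5]{Book}.

\begin{proposition}[\cite{NSS}]\label{prop:hash}
Given a set $V$ of size $N$ and $\ell\in[N]$, one can construct in
$2^{\Oh(\ell)}N\log(N+1)$ time a family of $2^{\Oh(\ell)}\log(N+1)$ colorings
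$\psi\colon V\to[\ell]$ such that on every $\ell$-element subset of $V$ at
least one of the colorings is injective.
\end{proposition}

\subsection{Clusters and medians}
A \emph{cluster} is a nonempty set $I\subseteq[n]$. Its \emph{cost} is the
minimum of $\sum_{j\in I}\hdist(\bfc,\bfa_j)$ over $\bfc\in\Sigma^m$, and a
minimizer $\bfc$ is an \emph{optimal median} of $I$. Since the rows contribute
to this sum independently, each entry $\bfc[v]$ of an optimal median is a most
frequent symbol among the $\bfa_j[v]$ with $j\in I$. In particular, we may
discard the symbols that do not occur in $\bfA$ and assume $|\Sigma|\leq mn$.
We also assume $pk\leq n$, as otherwise there is no solution, and we replace
$q$ by $\min\{q,n\}$.

We call $\cM\subseteq\Sigma^m$ a \emph{candidate set} if it contains all
columns of $\bfA$ and all optimal medians of all clusters of cost at most $B$.
For $x\in\Sigma^m$, let $\mu(x)=|\{j\in[n]\mid\bfa_j=x\}|$.

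\section{FPT algorithm for parameterization by $B$}\label{sec:fpt}
We recall the statement to be proved.

\begin{mainagain}
There is a deterministic algorithm for \CapC{} with running time
$2^{\Oh(B)}|\Sigma|^B\cdot(mn)^{\Oh(1)}$.
\end{mainagain}

Subsection~\ref{subsec:tech} reformulates the problem in terms of flows on a
candidate set, and then constructs a small candidate set.
Subsection~\ref{subsec:alg} finds the required flow.

\subsection{Technical lemmata}\label{subsec:tech}
Let $V\subseteq\Sigma^m$. An integer-valued function $\lambda$ is
\emph{$h$-splittable on $V$} if there are nonnegative integers $h_x$, for
$x\in V$, such that
\begin{equation}\label{eq:split}
\sum_{x\in V}h_x=h\qquad\text{and}\qquad
p\,h_x\leq\lambda(x)\leq q\,h_x\quad\text{for all }x\in V.
\end{equation}
One should think of $\lambda(x)$ columns lying at $x$ and forming $h_x$
clusters. Condition~\eqref{eq:split} forces $\lambda(x)\geq0$ and confines
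each $h_x$ to an interval of integers. A sum of such intervals is again an
interval, so the condition is easy to test
(compare~\cite[Observation~4]{FGPu}).

\begin{observation}\label{obs:split}
A function $\lambda$ is $h$-splittable on $V$ if and only if
$\lambda(x)\geq0$ and $\lceil\lambda(x)/q\rceil\leq\lfloor\lambda(x)/p\rfloor$
for all $x\in V$, and
$\sum_{x\in V}\lceil\lambda(x)/q\rceil\leq h\leq
\sum_{x\in V}\lfloor\lambda(x)/p\rfloor$.
\end{observation}

A \emph{flow} on $V$ is a function $f\colon V\times V\to\mathbb{Z}$ with
$f(x,y)=-f(y,x)$ for all $x,y\in V$. We read $f(x,y)$ as the net number of
columns moved from $x$ to $y$. The \emph{load} at $x\in V$ and the \emph{cost}
of $f$ are
\[
\lambda_f(x)=\mu(x)+\sum_{y\in V}f(y,x)
\qquad\text{and}\qquad
\cost(f)=\sum_{\{x,y\}\subseteq V}|f(x,y)|\cdot\hdist(x,y).
\]
The \emph{support} of $f$ is the undirected graph on $V$ whose edges are the
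pairs $xy$ with $f(x,y)\neq0$.

\begin{lemma}\label{lem:flow}
Let $\cM$ be a candidate set. The instance of \CapC{} has a solution if and
only if there is a flow $f$ on $\cM$ such that $\cost(f)\leq B$ and
$\lambda_f$ is $k$-splittable on $\cM$.
\end{lemma}

\begin{proof}
Take a solution with optimal medians; these belong to $\cM$. Let $g(x,y)$ be
the number of indices $j$ such that $\bfa_j=x$ and the cluster containing $j$
has median $y$. The flow $f(x,y)=g(x,y)-g(y,x)$ has cost at most
$\sum_{x,y}g(x,y)\hdist(x,y)\leq B$. Since $\mu(x)=\sum_y g(x,y)$, we have
$\lambda_f(x)=\sum_y g(y,x)$, which is the total size of the clusters with
median $x$. Hence \eqref{eq:split} holds for $h=k$ if $h_x$ is the number of
these clusters.

Conversely, let $f$ be a flow as in the statement, and let the numbers $h_x$
witness that $\lambda_f$ is $k$-splittable. Whenever $f(x,y)>0$, draw $f(x,y)$
parallel arcs from $x$ to $y$. The total Hamming length of the arcs is at
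most $B$, and
\begin{equation}\label{eq:deg}
\lambda_f(x)=\mu(x)+\operatorname{indeg}(x)-\operatorname{outdeg}(x)
\quad\text{for all }x\in\cM.
\end{equation}
As long as there are two arcs $(x,y)$ and $(y,z)$, replace them by one arc
$(x,z)$, or delete both if $x=z$. This preserves~\eqref{eq:deg} and reduces
the number of arcs. By the triangle inequality, it does not increase the total
length. In the end, a point $x$ with an outgoing arc has no incoming arc, so
$\lambda_f(x)\geq0$ gives $\operatorname{outdeg}(x)\leq\mu(x)$.

We can therefore move a different column along each arc and leave the other
columns in place. The columns travel a total distance of at most $B$, and
exactly $\lambda_f(x)$ of them end at $x$. Divide these as evenly as possible
into $h_x$ clusters with median $x$; if $h_x=0$, there is nothing to divide.
By~\eqref{eq:split}, we obtain $k$ clusters with sizes between $p$ and $q$.
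\end{proof}

It suffices to consider flows without cycles.

\begin{lemma}\label{lem:forest}
For every flow, there is a flow with the same loads and no larger cost whose
support is a forest.
\end{lemma}

\begin{proof}
Suppose that the support of $f$ contains a cycle $x_1,\ldots,x_r,x_{r+1}=x_1$.
For all $i\in[r]$, add $t$ to $f(x_i,x_{i+1})$ and subtract $t$ from
$f(x_{i+1},x_i)$. This changes no load and adds no edge to the support. The
contribution of the cycle to the cost becomes
\[
\sum_{i=1}^r|f(x_i,x_{i+1})+t|\cdot\hdist(x_i,x_{i+1}).
\]
This function of $t\in\mathbb{R}$ is continuous and piecewise linear, and it
tends to infinity with $|t|$. So it attains its minimum at a breakpoint, that
is, at an integer $t=-f(x_i,x_{i+1})$ for some $i$. This choice of $t$ removes
an edge from the support and costs no more than $t=0$. Repeat until no cycle
remains.
\end{proof}

We turn to the construction of a candidate set. Let $\cE$ be a nonempty family
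of at most $n$ subsets of $[m]$, each of size at most $B$. We call
$D\subseteq[m]$ \emph{admissible} for $\cE$ if, for some $r\geq2$ with
$r|D|\leq B$, there are $E_1,\ldots,E_r\in\cE$, not necessarily distinct, such
that every element of $D$ lies in $E_j$ for at least $r/2$ indices $j$. Note
that the empty set is admissible, subsets of admissible sets are admissible,
and admissible sets have size at most $B/2$.

\begin{lemma}\label{lem:count}
There are at most $(B+1)8^Bn^2$ admissible sets for $\cE$, and they can be
listed in $2^{\Oh(B)}\cdot(mn)^{\Oh(1)}$ time.
\end{lemma}

\begin{proof}
Fix $d\leq B/2$. Let $\cF$ be the family of admissible sets of size $d$, each
written as an increasing sequence, and suppose that $N=|\cF|\geq1$. We show
that $N\leq8^Bn^2$ by describing a random process that outputs each member of
$\cF$ with a fairly large probability.

Choose $E\in\cE$ uniformly at random, and then a subset $E'\subseteq E$
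uniformly at random. Start with the empty sequence and extend it $d$ times,
each time tossing a fair coin.
\begin{itemize}
\item On heads, remove the smallest element from $E'$ and append it.
\item On tails, choose a uniformly random member of $\cF$ among those that
begin with the current sequence, and append its next element.
\end{itemize}
If a step is impossible, the process stops without output.

Let $D=(v_1,\ldots,v_d)\in\cF$. Let $N_i$ be the number of members of $\cF$
that begin with $v_1,\ldots,v_i$, so that $N_0=N$ and $N_d=1$. On tails, the
sequence $v_1,\ldots,v_{i-1}$ is extended by $v_i$ with probability
$\pi_i=N_i/N_{i-1}\leq1$, and $\pi_1\cdots\pi_d=1/N$. Let $E_1,\ldots,E_r$
witness that $D$ is admissible. Each $v_i$ is missing from at most $r/2$ of
these sets, and hence
\[
\prod_{j=1}^r\ \prod_{i\colon v_i\notin E_j}\pi_i
\ \geq\ \prod_{i=1}^d\pi_i^{r/2}\ =\ N^{-r/2}.
\]
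So there is $j\in[r]$ with $\prod_{i\colon v_i\notin E_j}\pi_i\geq N^{-1/2}$.
The process outputs $D$ if it chooses $E=E_j$ and $E'=D\cap E_j$, tosses heads
exactly in the steps $i$ with $v_i\in E_j$, and appends $v_i$ in every other
step~$i$. This has probability at least $n^{-1}2^{-B}2^{-d}N^{-1/2}$. Summing
over the $N$ members of $\cF$, we get
\[
1\geq N\cdot n^{-1}2^{-B-d}N^{-1/2},
\qquad\text{that is,}\qquad N\leq4^{B+d}n^2\leq8^Bn^2.
\]
Summing over $d$ proves the first claim.

To test whether a nonempty set $D$ is admissible, compute the distinct
intersections $E\cap D$ for $E\in\cE$. There are at most $2^{|D|}$ of them.
For each $r$ with $2\leq r\leq B/|D|$, try all $r$-tuples of these
intersections, of which there are at most $2^{r|D|}\leq2^B$. To list the
admissible sets, start with the empty set, and obtain those of size $d+1$ by
testing all one-element extensions of those of size $d$ and discarding
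duplicates. Nothing is missed, since subsets of admissible sets are
admissible. We make at most $m$ tests per admissible set, which gives the
running time.
\end{proof}

\begin{lemma}\label{lem:medians}
A candidate set $\cM$ of size $2^{\Oh(B)}|\Sigma|^{B/2}n^3$ can be computed in
$2^{\Oh(B)}|\Sigma|^{B/2}\cdot(mn)^{\Oh(1)}$ time.
\end{lemma}

\begin{proof}
For every column $\bfs$ of $\bfA$, list the admissible sets for
\[
\cE_{\bfs}=\{\Delta(\bfs,\bfa_j)\mid j\in[n],\ \hdist(\bfs,\bfa_j)\leq B\}.
\]
For each such set $D$, put into $\cM$ the $|\Sigma|^{|D|}\leq|\Sigma|^{B/2}$
vectors that agree with $\bfs$ outside $D$. The bounds on the size and the
time follow from Lemma~\ref{lem:count}. Taking $D=\emptyset$ shows that $\cM$
contains all columns, and thus the optimal medians of all one-element
clusters.

Now let $I$ be a cluster of size $r\geq2$ and cost at most $B$, and let $\bfc$
be an optimal median of $I$. Choose $i\in I$ such that $\bfs=\bfa_i$ is nearest
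to $\bfc$, and put $D=\Delta(\bfs,\bfc)$. Then
$r|D|\leq\sum_{j\in I}\hdist(\bfc,\bfa_j)\leq B$. For $j\in I\setminus\{i\}$,
we have $\hdist(\bfs,\bfa_j)\leq\hdist(\bfc,\bfa_i)+\hdist(\bfc,\bfa_j)\leq B$.
Hence all the $r$ sets $\Delta(\bfs,\bfa_j)$, $j\in I$, belong to
$\cE_{\bfs}$. If $v\in D$, then $\bfs[v]$ differs from $\bfc[v]$, which is a
most frequent symbol among the $\bfa_j[v]$ with $j\in I$. So $\bfs[v]$ occurs
there at most $r/2$ times, and $v\in\Delta(\bfs,\bfa_j)$ for at least $r/2$
indices $j\in I$. Thus $D$ is admissible for $\cE_{\bfs}$, and $\bfc\in\cM$.
\end{proof}

\subsection{Algorithm}\label{subsec:alg}
Compute $\cM$ by Lemma~\ref{lem:medians} and put $\ell=\min\{2B+1,|\cM|\}$.
For each coloring $\psi\colon\cM\to[\ell]$ provided by
Proposition~\ref{prop:hash}, we fill one table. Write $\cM_S=\psi^{-1}(S)$ for
$S\subseteq[\ell]$. The table has an entry $\omega(S,x,j,h)$ for all
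\[
\emptyset\neq S\subseteq[\ell],\qquad x\in\cM_S,\qquad
j\in\{-B,\ldots,B\},\qquad h\in\{0,\ldots,k\}.
\]
Informally, this entry accounts for forming $h$ clusters on $\cM_S$ when the
point $x$ receives a net amount of $j$ columns from outside.

If $|S|=1$, we set $\omega(S,x,j,h)=0$ if $\mu+j\one_x$ is $h$-splittable on
$\cM_S$, and $\omega(S,x,j,h)=+\infty$ otherwise. If $|S|\geq2$, we set
\begin{equation}\label{eq:rec}
\omega(S,x,j,h)=\min\big\{\omega(S\setminus R,x,j-t,h-h')+\omega(R,y,t,h')
+|t|\cdot\hdist(x,y)\big\}.
\end{equation}
The minimum ranges over all nonempty $R\subseteq S\setminus\{\psi(x)\}$, all
$y\in\cM_R$, and all integers $t$ and $h'$ for which both entries on the right
exist; the minimum of the empty set is $+\infty$. The algorithm answers yes if
and only if $\omega([\ell],x,0,k)\leq B$ for some coloring and some $x\in\cM$.

The next two lemmata show that the answer is correct.

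\begin{lemma}\label{lem:sound}
If the algorithm answers yes, then the instance has a solution.
\end{lemma}

\begin{proof}
We show by induction on $|S|$ that every finite entry $\omega(S,x,j,h)$ is the
cost of a flow $f$ on $\cM_S$ such that $\lambda_f+j\one_x$ is $h$-splittable
on $\cM_S$. By Lemma~\ref{lem:flow}, this suffices.

For $|S|=1$, take the zero flow. For $|S|\geq2$, let $R,y,t,h'$ attain the
minimum in~\eqref{eq:rec}. Induction gives flows $f_1$ and $f_2$ for the two
entries on the right, on the disjoint sets $\cM_{S\setminus R}$ and $\cM_R$.
Let $f$ extend $f_1$ and $f_2$ by $f(x,y)=-f(y,x)=t$, and by zero on all other
pairs. Its cost is $\omega(S,x,j,h)$. On $\cM_{S\setminus R}$, the function
$\lambda_f+j\one_x$ equals $\lambda_{f_1}+(j-t)\one_x$, so it is
$(h-h')$-splittable there. On $\cM_R$, it equals $\lambda_{f_2}+t\one_y$, so it
is $h'$-splittable there. Hence it is $h$-splittable on $\cM_S$.
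\end{proof}

\begin{lemma}\label{lem:complete}
If the instance has a solution, then the algorithm answers yes.
\end{lemma}

\begin{proof}
By Lemmata~\ref{lem:flow} and~\ref{lem:forest}, there is a flow $f$ on $\cM$ of
cost at most $B$ whose support is a forest and whose load is $k$-splittable.
Fix numbers $h_z$, $z\in\cM$, witnessing the latter. Distinct points are at
distance at least one, so $\sum_{\{x,y\}}|f(x,y)|\leq B$. In particular, the
support has at most $2B$ non-isolated vertices. Adding vertices and edges of
zero flow, we find a tree $T$ on exactly $\ell$ points of $\cM$ that contains
all edges of the support. Consider the table of a coloring $\psi$ that is
injective on $V(T)$.

Call $(T',x)$ a \emph{branch} if $T'$ is a subtree of $T$, $x\in V(T')$, and no
vertex of $T'$ other than $x$ has a neighbor in $V(T)\setminus V(T')$. The
\emph{state} of this branch is $(S,x,j,h)$, where
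\[
S=\psi(V(T')),\qquad j=\sum_{z\in\cM\setminus V(T')}f(z,x),\qquad
h=\sum_{z\in\cM_S}h_z.
\]
Since $|j|\leq B$ and $0\leq h\leq k$, the table has an entry for this state.
We prove by induction on $|V(T')|$ that
\begin{equation}\label{eq:branch}
\omega(S,x,j,h)\leq\sum_{uv\in E(T')}|f(u,v)|\cdot\hdist(u,v).
\end{equation}

If $V(T')=\{x\}$, then $\lambda_f(x)=\mu(x)+j$. Every other point $z$ of color
$\psi(x)$ lies outside $T$, and so $\lambda_f(z)=\mu(z)$. Thus $\mu+j\one_x$
agrees with $\lambda_f$ on $\cM_S$. It is therefore $h$-splittable on $\cM_S$,
and $\omega(S,x,j,h)=0$.

Otherwise, delete an edge $xy$ of $T'$ incident with $x$, and let $T_x$ and
$T_y$ be the components containing $x$ and $y$. Put $R=\psi(V(T_y))$,
$t=f(x,y)$ and $h'=\sum_{z\in\cM_R}h_z$. The only edge of $T$ leaving $T_y$ is
$xy$, so $(T_y,y)$ is a branch with state $(R,y,t,h')$. The edges of $T$
leaving $T_x$ are $xy$ and the edges leaving $T'$. As $\psi$ is injective on
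$V(T)$, it follows that $(T_x,x)$ is a branch with state
$(S\setminus R,x,j-t,h-h')$. Now \eqref{eq:branch} follows from~\eqref{eq:rec}
and the induction hypothesis.

Finally, for any $x\in V(T)$, the branch $(T,x)$ has state $([\ell],x,0,k)$.
Hence \eqref{eq:branch} gives $\omega([\ell],x,0,k)\leq\cost(f)\leq B$.
\end{proof}

It remains to bound the running time. A table has $|\cM|(2B+1)(k+1)$ entries
with $|S|=1$, and by Observation~\ref{obs:split} each of them takes
$\Oh(|\cM|)$ arithmetic operations. We compute the other entries in order of
increasing $|S|$. There are at most $3^\ell$ pairs $R\subseteq S$, so the
minima in~\eqref{eq:rec} have at most $3^\ell|\cM|^2(2B+1)^2(k+1)^2$ terms in
total. The number of tables is $2^{\Oh(\ell)}\log(|\cM|+1)$. We have
$\ell\leq2B+1$ and $k\leq n$, and Lemma~\ref{lem:medians} gives
$|\cM|^2\leq2^{\Oh(B)}|\Sigma|^Bn^6$. Moreover, $\log(|\cM|+1)$ is bounded by a
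polynomial in $B$, $m$ and $n$, because $|\Sigma|\leq mn$. The total time is
thus $2^{\Oh(B)}|\Sigma|^B\cdot(mn)^{\Oh(1)}$, and Theorem~\ref{thm:main} is
proved.

\section{Clustering with other size constraints}\label{sec:variants}
Two more problems are considered in~\cite{FGPu}. In \textsc{Balanced
Clustering}, the bounds $p$ and $q$ are replaced by the requirement
$|I_i|\leq|I_j|+\delta$ for all $i,j\in[k]$, where $\delta\geq0$ is a given
integer. In \textsc{Factor-Balanced Clustering}, the requirement is
$|I_i|\leq\alpha|I_j|$ for a given $\alpha\geq1$. As observed
in~\cite[Section~4]{FGPu}, both reduce to \CapC: try every $p\in[n]$ as the
size of a smallest cluster, and take $q=p+\delta$ or
$q=\lfloor\alpha p\rfloor$, respectively. \CatC{} is the case $p=1$ and $q=n$.

\begin{corollary}
\CatC, \textsc{Balanced Clustering} and \textsc{Factor-Balanced Clustering}
have deterministic algorithms with running time
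$2^{\Oh(B)}|\Sigma|^B\cdot(mn)^{\Oh(1)}$.
\end{corollary}

\section{Conclusion}\label{sec:concl}
We have given a short proof that \CapC{} is fixed-parameter tractable in $B$
and $|\Sigma|$, with a running time that is single-exponential in $B$ for
every fixed alphabet. The coordinates of the vectors matter only for
constructing the candidate set. The rest of the proof uses just that $\hdist$
is an integer-valued metric, so it applies to any such metric once a candidate
set is available.

We did not optimize the constant in $2^{\Oh(B)}$, and it would be interesting
to know how small it can be made for binary matrices. Our arguments also do
not address the question from~\cite{FGPu} of whether \CapC{} has a polynomial
kernel parameterized by $k+B$.

\begin{thebibliography}{99}

\bibitem{AYZ}
N.~Alon, R.~Yuster, and U.~Zwick.
Color-coding.
\emph{J. ACM}, 42(4):844--856, 1995.

\bibitem{BFGPS}
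S.~Bandyapadhyay, F.~V. Fomin, P.~A. Golovach, N.~Purohit, and K.~Simonov.
Lossy kernelization of same-size clustering.
arXiv:2107.07383, 2021.

\bibitem{CGFS}
F.~R.~K. Chung, R.~L. Graham, P.~Frankl, and J.~B. Shearer.
Some intersection theorems for ordered sets and graphs.
\emph{J. Combin. Theory Ser. A}, 43(1):23--37, 1986.

\bibitem{Book}
M.~Cygan, F.~V. Fomin, {\L}.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk,
M.~Pilipczuk, and S.~Saurabh.
\emph{Parameterized Algorithms}.
Springer, 2015.

\bibitem{DW}
S.~E. Dreyfus and R.~A. Wagner.
The Steiner problem in graphs.
\emph{Networks}, 1(3):195--207, 1971.

\bibitem{Feige}
U.~Feige.
NP-hardness of hypercube 2-segmentation.
arXiv:1411.0821, 2014.

\bibitem{FGPa}
F.~V. Fomin, P.~A. Golovach, and F.~Panolan.
Parameterized low-rank binary matrix approximation.
\emph{Data Min. Knowl. Discov.}, 34(2):478--532, 2020.

\bibitem{FGPu}
F.~V. Fomin, P.~A. Golovach, and N.~Purohit.
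Parameterized complexity of categorical clustering with size constraints.
arXiv:2104.07974, 2021. Preliminary version in WADS 2021.
Statement numbers refer to the arXiv version.

\bibitem{FGS}
F.~V. Fomin, P.~A. Golovach, and K.~Simonov.
Parameterized $k$-clustering: Tractability island.
\emph{J. Comput. Syst. Sci.}, 117:50--74, 2021.

\bibitem{FK}
E.~Friedgut and J.~Kahn.
On the number of copies of one hypergraph in another.
\emph{Israel J. Math.}, 105:251--256, 1998.

\bibitem{GHW}
R.~Ganian, H.~P. Hoang, and S.~Wietheger.
Matrix editing meets fair clustering: Parameterized algorithms and complexity.
arXiv:2512.03718, 2025.

\bibitem{GM}
M.~Grohe and D.~Marx.
Constraint solving via fractional edge covers.
\emph{ACM Trans. Algorithms}, 11(1):4:1--4:20, 2014.

\bibitem{Marx}
D.~Marx.
Closest substring problems with small distances.
\emph{SIAM J. Comput.}, 38(4):1382--1410, 2008.

\bibitem{NSS}
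M.~Naor, L.~J. Schulman, and A.~Srinivasan.
Splitters and near-optimal derandomization.
In \emph{Proceedings of FOCS 1995}, pages 182--191.

\bibitem{Rad}
J.~Radhakrishnan.
Entropy and counting.
In \emph{Computational Mathematics, Modelling and Algorithms}. Narosa, 2003.

\end{thebibliography}
\end{document}
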